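# Changes of Direction Determine the Expressive Power of Directed Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network on a directed graph can aggregate over out-neighbours, over in-neighbours, or over a mixture of the two. Rossi et al. proved that aggregating injectively over both directions in every layer (Dir-GNN) matches the directed Weisfeiler–Leman test (D-WL), and that two simpler designs fall short. We extend these results to a classification. For any two architectures assembled from directional sums, with arbitrary stacking, branching and recurrence, we give a necessary and sufficient condition for one to be at least as expressive as the other. The condition can be checked in polynomial time, although the smallest graphs separating two architectures can be exponentially large. For comparison with D-WL we also allow mean and max aggregation, and we determine exactly how many rounds of the test an architecture captures. Finally, we show that falling short always has the largest possible cost: every such architecture that does not match D-WL confuses $2^{(1-o(1))n^2}$ graphs on $n$ nodes that D-WL tells apart.

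## 1 Introduction

Message passing on a directed graph requires a choice of how to use edge directions. Rossi et al. [1] analysed three choices. Their Dir-GNN keeps the two directions apart in each layer, and with injective components it is as expressive as D-WL. It is strictly more expressive than a network that ignores directions (MPNN-U) or follows only one (MPNN-D).

Many designs lie between these. A network may run many forward layers and then many backward layers. It may combine parallel branches, share one weight matrix between the directions, or use a different aggregator for each. The results of [1] do not say which of these designs reach D-WL or how they compare with each other. Their separations use graphs with three or four nodes, so they also leave open how much a weaker design loses.

We answer these questions by recording, for each aggregation, the changes in out- and in-neighbour counts that it cannot detect. These changes form a subspace of $\mathbb Q^2$. Intersecting such subspaces gives an evident way for one architecture to recover what another computes. Our main result is that there is no other way.

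**Contributions.**

- We decide in polynomial time whether one sum-based architecture is at least as expressive as another. The answer is the same for nodes and for graphs (Theorem 4.1).
- We show that the smallest graphs separating two architectures with $N$ channels have $2^{\Theta(N)}$ nodes in the worst case (Theorem 4.2).
- We replace the sufficient condition of [1] for matching D-WL by a necessary and sufficient one, which covers sum, mean and max aggregation (Theorem 4.3).
- We extend the separation of [1] to every architecture that fails this condition, and from one pair of graphs to $2^{(1-o(1))n^2}$ graphs (Theorem 4.4).

## 2 Background

Graphs are finite and directed, with adjacency matrix $\mathbf A$. As in the analysis of [1], all nodes start with the same feature.

**D-WL.** The test [2] starts from a constant colouring. Two nodes share a colour in round $k$ if they shared one in round $k-1$ and have equally many out-neighbours, and equally many in-neighbours, of each colour of round $k-1$. Two graphs are distinguished if their colour histograms differ in some round.

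**Expressivity.** A model maps a graph to a function of the multiset of its final node states. A family of models *distinguishes* two graphs if some member gives them different outputs. One family is *at least as expressive* as another if it distinguishes every pair that the other does.

## 3 Wirings on Directed Graphs

**Channels and reads.** A *wiring* $\mathcal A$ has a finite set $Q$ of *channels* and an output channel $o\in Q$. Each channel owns finitely many *reads*. A read $e$ has a source channel $s_e$, a message-passing matrix
$$\mathbf S_e=a_e\mathbf A+b_e\mathbf A^\top,$$
and a kind: sum, mean or max. Sum reads may have any complex coefficients. For mean and max reads the coefficients are non-negative and not both zero.

A sum read with coefficients $(0,0)$ is a *skip*. A wiring is *standard* if every other read has coefficients $(1,0)$, $(0,1)$ or $(1,1)$, that is, if it aggregates over out-edges, in-edges or all incident edges.

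A channel is *reachable* from $q$ if it can be reached by passing from owner to source zero or more times. We assume that every channel is reachable from $o$. We write $\mathcal E(q)$ for the set of reads owned by channels reachable from $q$.

**Models.** Node $i$ holds a state $x_{i,q}$ in each channel $q$. The *view* of a sum read $e$ at $i$ is the weighted histogram
$$z\longmapsto\sum_{j:\;x_{j,s_e}=z}(\mathbf S_e)_{ij}.$$
For a mean read the histogram is normalised to total mass one, unless it is zero. For a max read only its support is kept. A model of $\mathcal A$ runs any number of steps
$$x^{(k)}_{i,q}=\mathrm{COM}^{(k)}_q\Big(x^{(k-1)}_{i,q},\ \big(x^{(k-1)}_{i,s_e},\ \mathrm{view}^{(k-1)}_e(i)\big)_{e\text{ owned by }q}\Big)$$
with arbitrary functions $\mathrm{COM}^{(k)}_q$. Its final states are those of channel $o$.

A weighted sum, mean or maximum of learned messages is a function of the corresponding view and the node's own state. Softmax attention is covered in the same way by a mean read. Conversely, one-hot messages recover the view on any given finite graph.

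**Examples.** Dir-GNN of unrestricted depth is the wiring $\mathcal D$ with one channel, which reads itself through the two sum reads $(1,0)$ and $(0,1)$. MPNN-D has only the read $(1,0)$. MPNN-U, as defined formally in [1], has only the read $(1,1)$. A network of fixed depth uses one channel per layer. A cycle in a wiring represents a block that may be repeated any number of times.

**Blind spaces.** For $\ell\in\mathbb Q^2$ put $e\cdot\ell=a_e\ell_1+b_e\ell_2$. The *blind space* of $e$ is
$$\ker e=\{\ell\in\mathbb Q^2:e\cdot\ell=0\}.$$
For instance, MPNN-U is blind to $(1,-1)$, which trades an in-neighbour for an out-neighbour with the same state.

## 4 Comparing Wirings

Let $\mathcal A$ have channels $Q$ and output $o$, and let $\mathcal B$ have channels $P$ and output $o'$. We call the pair *admissible* if $\mathcal B$ has only sum reads, and either $\mathcal A$ has no mean reads or $\mathcal B=\mathcal D$.

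**The comparison test.** A read is *$k$-usable* if it is a sum read, or if it is a mean read and $k\ge2$. Put $R_0=Q\times P$, and for $k\ge1$ define
$$B_k(q,t)=\bigcap\{\ker e:\ e\in\mathcal E(q)\text{ is $k$-usable and }(s_e,t)\in R_{k-1}\},$$
$$R_k=\{(q,t):\ B_k(q,s_f)\subseteq\ker f\text{ for all }f\in\mathcal E(t)\}.$$
An empty intersection is $\mathbb Q^2$. Let $R_\infty=\bigcap_kR_k$. Informally, $B_k(q,t)$ is what $q$ misses about the neighbours of each $t$-colour, and the test asks that $\mathcal B$ miss it too.

**Directional depth.** When $\mathcal B=\mathcal D$, the set $P$ is a singleton and we identify $R_k$ with a set $Z_k\subseteq Q$. Thus $q\in Z_k$ exactly when the $k$-usable reads in $\mathcal E(q)$ with source in $Z_{k-1}$ have no common non-zero blind vector. The *directional depth* of $\mathcal A$ is
$$\rho(\mathcal A)=\sup\{k:o\in Z_k\}.$$

### 4.1 Expressive power of wirings

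Appendix A gives formal statements and proofs of the following four results.

**Theorem 4.1 (Informal).** *For an admissible pair, $\mathcal A$ is at least as expressive as $\mathcal B$ if and only if $(o,o')\in R_\infty$. Given the blind spaces, this can be decided in polynomial time.*

When the test fails, a single pair of graphs defeats all models of $\mathcal A$, whatever their depth and width. Such a pair may have to be large.

**Theorem 4.2 (Informal).** *For standard sum wirings with at most $N$ channels, a failed comparison is witnessed by graphs with $2^{O(N)}$ nodes, and $2^{\Omega(N)}$ nodes are sometimes necessary.*

**Theorem 4.3 (Informal).** *A wiring captures $K$ rounds of D-WL if and only if $K\le\rho(\mathcal A)$. It matches D-WL if and only if it contains a recurrent block whose sum and mean reads resolve both directions, and which has access to both degrees through sum reads. For a standard wiring with finite $\rho$, the smallest failure has $\Theta(\rho+1)$ nodes.*

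**Theorem 4.4 (Informal).** *If a wiring does not match D-WL, then there are $2^{(1-o(1))n^2}$ graphs on $n$ nodes such that D-WL distinguishes every two and the wiring distinguishes none.*

There are at most $2^{n^2}$ directed graphs on $n$ nodes, so this exponent is asymptotically optimal.

## 5 Related Work

**Expressivity on directed graphs.** The correspondence between message passing and colour refinement is due to Xu et al. [3] and Morris et al. [4]. Directed versions appear in [5, 6]. The closest work is Rossi et al. [1], whose Theorems 4.1 and 4.2 concern the three one-channel wirings of Section 3. Lemma A.1 below adapts the induction used in [1, 3]. Egressy et al. [7] combine reverse message passing with port numbers and node marking, and Ganesan [8] determines which of these additions are needed for specific tasks. Both treat reverse messages as present or absent. We determine how expressivity depends on where they are used.

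**Realising injective layers.** Another line of work asks which sizes, activations and weights let a network attain colour refinement [9–12]. Our lower bounds hold for arbitrary update functions, so none of those choices can avoid them.

**Comparing architectures.** Geerts et al. [13] compare degree-aware networks with colour refinement. Homomorphism counts characterise many higher-order architectures [14, 15], and Neuen and Seppelt [16] obtain separations for classes of forests. We know of no earlier decision procedure for the directional architectures studied here, or of earlier bounds on the size of their separating graphs.

**Techniques.** The test is modelled on the fixed-point computation of simulation preorders [17]. The signed cubes in our construction come from the switching components of discrete tomography [18], and they resemble the parity gadgets of [19]. The difficulty specific to our setting is that an edge which carries a signal forwards also affects its other endpoint. We link the cubes so that this backward effect stays invisible at every depth. Separating two counts with an irrational coefficient is an idea of [3], and recovering sums from means and degrees appears in [20].

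## 6 Consequences for Common Architectures

Each entry below follows by evaluating the sets $Z_k$. Depth is unrestricted, and reads are sums unless stated otherwise.

| Architecture | $\rho$ |
|---|---|
| Dir-GNN | $\infty$ |
| MPNN-U or MPNN-D | $0$ |
| MPNN-U, MPNN-D and reversed MPNN-D in parallel, concatenated at each node | $1$ |
| $r$ successive sweeps over out-, in- or all edges, consecutive sweeps being different | $r-1$ |
| Means over both directions | $0$ |
| Means over both directions, after computing both degrees | $\infty$ |
| Sum over out-edges and max over in-edges, after computing both degrees | $1$ |
| One read $\alpha\mathbf A+(1-\alpha)\mathbf A^\top$, $\alpha$ rational | $0$ |
| One read $\alpha\mathbf A+(1-\alpha)\mathbf A^\top$, $\alpha$ irrational | $\infty$ |
| One read $e^{i\phi}\mathbf A+e^{-i\phi}\mathbf A^\top$, $\phi\notin\frac\pi2\mathbb Z$ (compare [21]) | $\infty$ |

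**Depth does not replace changes of direction.** Sweep $j$ is a channel that reads itself and, for $j>1$, has a skip to sweep $j-1$. By induction $Z_k=\{j:j>k\}$. Each change of direction therefore adds exactly one guaranteed round of D-WL, however long the sweeps are. Matching D-WL on all graphs with at most $n$ nodes takes $\Theta(n)$ changes.

**Dir-GNN uses the fewest aggregations.** With rational coefficients, an acyclic wiring needs $2K$ aggregations to capture $K$ rounds (Theorem A.8(d)). A $K$-layer Dir-GNN attains this bound. The last two rows show that rationality is needed here.

## 7 Conclusion

Among architectures built from directional sums, expressivity is decided by a simulation test on blind spaces. Against D-WL the test reduces to one number, the directional depth. An architecture either matches D-WL or confuses a family of graphs of asymptotically maximal logarithmic size.

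**Limitations.** We treat mean reads only in comparisons with D-WL, and the wiring $\mathcal B$ must use sums. The symmetric degree normalisation of Dir-GCN and multi-hop matrices such as $\mathbf A\mathbf A^\top$ are not reads in our sense. The results concern exact distinguishability and make no claim about training or numerical precision.

## A Analysis of Expressivity

### A.1 Colourings and stable families

We first describe the power of a wiring combinatorially. It is convenient to allow *multigraphs*, given by matrices $W$ of non-negative integers. Write
$$w(u,v)=(W_{uv},W_{vu}),\qquad w(u,C)=\sum_{v\in C}w(u,v).$$
With $(\ell_1,\ell_2)^\dagger=(\ell_2,\ell_1)$, we have $w(v,u)=w(u,v)^\dagger$.

The *raw view* of a read $e$ at $u$ over an equivalence relation is the function $C\mapsto e\cdot w(u,C)$ on its classes. The *view* is the raw view, its normalisation or its support, according to the kind of $e$. The view over a relation determines the view over any coarser relation.

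Let $\approx^0_q$ relate all nodes. Let $u\approx^k_qv$ if every $e\in\mathcal E(q)$ has the same view at $u$ and $v$ over $\approx^{k-1}_{s_e}$. By induction these relations become finer as $k$ grows, so they reach a limit $\approx_q$. For $\mathcal D$ they are the partitions of D-WL. A relation on the disjoint union of two graphs *separates* them if some class meets them in different numbers of nodes.

**Definition (Stable family).** Equivalence relations $(\sim_q)_{q\in Q}$ are *stable* if $u\sim_qv$ implies both of the following:

- $u\sim_sv$ for every $s$ reachable from $q$;
- every $e\in\mathcal E(q)$ has the same view at $u$ and $v$ over $\sim_{s_e}$.

**Lemma A.1.** *The family $(\approx_q)$ is stable and contains every stable family. On a graph, $u\approx_qv$ if and only if all models give $u$ and $v$ the same state in channel $q$. A wiring distinguishes two graphs if and only if $\approx_o$ separates them.*

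*Proof.* The limit is stable because $\mathcal E(s)\subseteq\mathcal E(q)$ when $s$ is reachable from $q$. Any stable family is contained in $(\approx^k_q)$ by induction on $k$.

By stability and induction on the steps, the states of any model in channel $q$ are constant on the classes of $\approx_q$. Conversely, take every $\mathrm{COM}^{(k)}_q$ injective, which is possible because only countably many arguments occur. The partitions by state become finer at each step and eventually stop changing. At that point they form a stable family, so they equal $(\approx_q)$. An injective readout gives the last claim. ∎

The final D-WL partition, used for every channel, is stable for every wiring. Hence no wiring exceeds D-WL.

**Lemma A.2 (Lifts).** *Let $W$ be a loopless multigraph on $V$ with $W_{uv}+W_{vu}\le L$ for all $u,v$. There is a graph on $V\times\mathbb Z_L$, without loops or bidirectional edges, in which $(u,i)\approx^k_q(v,j)$ if and only if $u\approx^k_qv$, for every wiring and all $q,k$.*

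*Proof.* Fix an order $(u,v)$ on each unordered pair. Join $(u,i)$ to $(v,i+h)$ by a forward edge for $0\le h<W_{uv}$, and by a backward edge for $W_{uv}\le h<W_{uv}+W_{vu}$. Then $w((u,i),\{v\}\times\mathbb Z_L)=w(u,v)$ for all $u,v,i$. Raw views are therefore preserved, and the claim follows by induction on $k$. ∎

### A.2 Comparison of two wirings

Fix an admissible pair. Directly from the definitions:

**(U)** If $s$ is reachable from $q$, then $B_k(q,t)\subseteq B_k(s,t)$. Consequently $(s,t)\in R_k$ implies $(q,t)\in R_k$.

We also have $R_k\subseteq R_{k-1}$. Without mean reads, this holds because the sequence iterates one monotone map starting from $Q\times P$. If $\mathcal B=\mathcal D$, every $q\in Z_k$ reaches a source in $Z_{k-1}$, and (U) applies. The map $R_{k-1}\mapsto R_k$ is the same for all $k\ge2$, so
$$R_\infty=R_{|Q||P|+1}.$$

Let $\Lambda$ consist of $(1,0)$, $(0,1)$, $(1,-1)$ and one primitive integer vector on each further line that is the blind space of a read of $\mathcal A$. Put $\lambda=|\Lambda|$, and let $H$ be the largest absolute value of an entry of these vectors. Standard wirings have $\lambda=3$ and $H=1$. The formal version of Theorem 4.1 is as follows.

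**Theorem A.3.** *For every $K\ge0$, the following are equivalent:*

1. *$(o,o')\in R_K$.*
2. *On every graph, $u\approx_ov$ implies $u\approx^K_{o'}v$.*
3. *$\mathcal A$ distinguishes every two graphs that $\approx^K_{o'}$ separates.*

*If they fail, then (3) fails for two graphs without bidirectional edges, each with at most*
$$4(2\lambda H+1)\big(K|P|\,2^{\lambda|P|}+2\big)$$
*nodes. In particular, $\mathcal A$ is at least as expressive as $\mathcal B$ if and only if $(o,o')\in R_\infty$, which is decidable in polynomial time given the blind spaces.*

We start with the positive direction.

**Lemma A.4.** *If $(q,t)\in R_k$, then $u\approx_qv$ implies $u\approx^k_tv$ on every multigraph.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Take $f\in\mathcal E(t)$ and a class $C$ of $\approx^{k-1}_{s_f}$, and put $\delta=w(u,C)-w(v,C)\in\mathbb Z^2$.

Let $e$ be a read in the intersection defining $B_k(q,s_f)$. By induction, $C$ is a union of classes of $\approx_{s_e}$. If $e$ is a sum read, stability gives $e\cdot\delta=0$. If $e$ is a mean read, then $k\ge2$ and $\mathcal B=\mathcal D$. Since $(q,t)\in R_1$, the case $k=1$ shows that $u$ and $v$ have equal out-degrees and equal in-degrees. Their normalising constants agree, so again $e\cdot\delta=0$.

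Thus $\delta\in B_k(q,s_f)\subseteq\ker f$, as required. ∎

For the converse, fix any $K\ge1$ with $(o,o')\notin R_K$. We construct two layered multigraphs. Each level carries parity signals that $\mathcal B$ can pass to the next level, and that a channel of $\mathcal A$ loses once it fails the test.

**Coordinates.** For $t\in P$, let
$$I_t=\{(s_f,\ell):\ f\in\mathcal E(t),\ \ell\in\Lambda\setminus\ker f\}.$$
Then $|I_t|\le\lambda|P|$. Also $|I_t|\ne1$, because a read with non-zero coefficients annihilates at most one vector of $\Lambda$.

A coordinate $(t',\ell)$ is *$k$-hidden from $q$* if $\ell\in B_k(q,t')$. For $k\ge1$ we have:

- **(H1)** A coordinate that is $k$-hidden from $q$ is $k$-hidden from every channel reachable from $q$.
- **(H2)** $(q,t)\notin R_k$ if and only if some coordinate in $I_t$ is $k$-hidden from $q$.
- **(H3)** If $(q,t')\notin R_{k-1}$, then every coordinate $(t',\ell)$ is $k$-hidden from $q$.

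Fact (H1) follows from (U). Fact (H2) holds because each $B_k(q,t')$ is spanned by the vectors of $\Lambda$ that it contains. In (H3), the intersection defining $B_k(q,t')$ has no terms, by (U).

By (H2), we can choose a coordinate $c^*=(t^*,\ell^*)\in I_{o'}$ that is $K$-hidden from $o$. By (H1) it is $K$-hidden from every channel.

**Nodes.** The multigraphs $W_0$ and $W_1$ have copies of the same node set.

- Level $0$ has a one-node block $X_{0,t}$ for each $t\in P$. On these nodes put $\chi=1$.
- Level $k$, for $1\le k<K$, has a block $X_{k,t}=\{\pm1\}^{I_t}$ for each $t\in P$. On it put
$$\chi(x)=\prod_{c\in I_t}x_c,\qquad \sigma_{t'}(x)=\sum_{\ell:\,(t',\ell)\in I_t}x_{(t',\ell)}\,\ell\quad(t'\in P).$$
- Level $K$ has two *top* nodes $\tau_+$ and $\tau_-$. In $W_\theta$ put $\sigma_{t^*}(\tau_\pm)=\pm\theta\ell^*$, and $\sigma_{t'}(\tau_\pm)=0$ for $t'\ne t^*$.

We write $\chi(C)=\sum_{z\in C}\chi(z)$.

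**Edges.** Only consecutive levels are joined. Let $M=2\lambda H+1$. For $x$ on level $k$ and $z\in X_{k-1,t'}$, set
$$w(x,z)=(M,M)+\chi(z)\,\sigma_{t'}(x).\tag{1}$$

If $\mathcal A$ has mean reads, we make one *adjustment*. In this case $P$ is a singleton, and we drop the subscript of $\sigma$. For $z$ on level $1$ and $x$ on level $2$, we add $\sigma(z)$ to $w(z,x)$, and hence $\sigma(z)^\dagger$ to $w(x,z)$.

With or without the adjustment, all multiplicities between consecutive levels lie in $[1,2M-1]$.

**The relations.** On $W_0\sqcup W_1$, let $\sim_q$ relate all four top nodes. Let it relate two other nodes if they lie in the same block $X_{k,t}$, or in its two copies, and agree on every coordinate that is not $k$-hidden from $q$.

**Lemma A.5.** *The family $(\sim_q)$ is stable for $\mathcal A$. If $K\ge2$, every sum or mean read has the same raw view at all top nodes.*

*Proof.* The first condition of stability is (H1). The relation $\sim_q$ is generated by three types of pairs, so it suffices to compare views on these:

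1. a non-top node and its copy;
2. nodes $x,y\in X_{k,t}$ of one multigraph that differ in a single coordinate $(t',\ell)$, which is $k$-hidden from $q$;
3. two top nodes $x,y$, for which we put $k=K$ and $(t',\ell)=c^*$.

Fix $e\in\mathcal E(q)$ with source $s$. Every class $C$ of $\sim_s$ is closed under taking copies. Below, $|C|$ and sums over $C$ refer to its part in one multigraph.

For type 1, the two multigraphs differ only in the edges at the top. The top is a single class, and $\sigma_{t^*}(\tau_+)+\sigma_{t^*}(\tau_-)=0$. So the two nodes have the same value of $w(\cdot,C)$ for every $C$.

For types 2 and 3, the difference $\sigma_{t''}(x)-\sigma_{t''}(y)$ is a multiple of $\ell$ if $t''=t'$, and zero otherwise. If $e$ is a max read, both views consist of all classes on the adjacent levels. Now let $e$ be a sum or mean read.

Suppose first that $k=1$ and the adjustment is in force. For every class $C$ on an adjacent level,
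$$w(x,C)=|C|\big((M,M)+\sigma(x)\big).$$
The normalised view is therefore independent of $x$, which settles mean reads. A sum read satisfies $\ell\in B_1(q,t')\subseteq\ker e$, so its raw views agree.

In all remaining cases $e$ is $k$-usable, and the adjustment contributes equally at $x$ and $y$. We show that the raw views agree.

*Classes on level $k+1$.* These occur only for type 2. By (H2) we have $(q,t)\notin R_k$, so $(s,t)\notin R_k$ by (U). By (H3), a class $C$ inside a cube is closed under flipping any of its coordinates of the form $(t,\ell')$. Hence $\sum_{u\in C}\sigma_t(u)=0$. The same identity holds for the top class. The contribution of (1) to $w(x,C)$ is thus
$$|C|(M,M)+\chi(x)\sum_{u\in C}\sigma_t(u)^\dagger=|C|(M,M),$$
and likewise for $y$.

*Classes on level $k-1$.* For $C\subseteq X_{k-1,t''}$ we have
$$w(x,C)-w(y,C)=\chi(C)\big(\sigma_{t''}(x)-\sigma_{t''}(y)\big),$$
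so only $t''=t'$ matters. If $(s,t')\in R_{k-1}$, then $\ell\in B_k(q,t')\subseteq\ker e$. Otherwise $k\ge2$, and by (H2) the class $C$ is closed under flipping some coordinate, so $\chi(C)=0$. In both cases $e$ annihilates the difference. ∎

Next we show that $\mathcal B$ retains the signal.

**Lemma A.6.** *In $W_1$, for all $k<K$ and $t\in P$, some class $C$ of $\approx^k_t$ has $\chi(C\cap X_{k,t})\ne0$. Moreover, $\tau_+\not\approx^K_{o'}\tau_-$.*

*Proof.* We use induction on $k$. One-node blocks are trivial, so let $k\ge1$ and $d=|I_t|\ge2$.

Let $\Phi(x)$ be the vector of all numbers $f\cdot w(x,C)$, where $f\in\mathcal E(t)$ and $C$ is a class of $\approx^{k-1}_{s_f}$. Then $x\approx^k_ty$ if and only if $\Phi(x)=\Phi(y)$. By (1), the edges to the lower level depend affinely on the coordinates of $x$, and the edges to the upper level depend affinely on $\chi(x)$. The adjustment is affine in the coordinates. So on $X_{k,t}$,
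$$\Phi(x)=\Phi_0+\sum_{c\in I_t}x_c\Phi_c+\chi(x)\Psi.\tag{2}$$

Each $\Phi_c$ is non-zero. Indeed, for $c=(t',\ell)$ choose $f\in\mathcal E(t)$ with $s_f=t'$ and $f\cdot\ell\ne0$. By induction, choose a class $C$ of $\approx^{k-1}_{t'}$ with $\chi(C\cap X_{k-1,t'})\ne0$. The $(f,C)$ entry of $\Phi_c$ is $\chi(C\cap X_{k-1,t'})\,f\cdot\ell$. The adjustment affects this entry only for $k=1$, where it multiplies it by one plus the size of level $2$.

Suppose that $\chi$ sums to zero on every class within $X_{k,t}$. Then $\sum_{x\in X_{k,t}}\chi(x)g(\Phi(x))=0$ for every function $g$. Taking $g$ to be the identity gives $2^d\Psi=0$, since $d\ge2$. Now choose a linear functional $\varphi$ that is non-zero on every $\Phi_c$, and take $g=\varphi^d$. Only the monomial $\prod_cx_c$ survives summation against $\chi$, so
$$0=\sum_x\chi(x)\Big(\varphi(\Phi_0)+\sum_cx_c\varphi(\Phi_c)\Big)^d=2^d\,d!\prod_c\varphi(\Phi_c).$$
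This is a contradiction.

Finally, define $\Phi$ in the same way for $k=K$ and $t=o'$. Then $\Phi(\tau_\pm)=\Phi_0\pm\Phi_{c^*}$, and $\Phi_{c^*}\ne0$ by the argument following (2). ∎

*Proof of Theorem A.3.* Lemma A.4 gives (1)⇒(2). Applying (2) to a disjoint union gives (3), by Lemma A.1.

Suppose that (1) fails. We may take $K$ minimal, because separation persists as $K$ grows. By Lemmas A.5 and A.1, the relation $\approx_o$ on $W_0\sqcup W_1$ relates each node to its copy and relates all top nodes. In particular, it does not separate $W_0$ and $W_1$.

By minimality, $(o,o')\in R_{K-1}$. Lemma A.4 shows that $\approx^{K-1}_{o'}$ also relates each node to its copy and relates all top nodes. The same then holds for every $\approx^{K-1}_t$, since $\mathcal E(t)\subseteq\mathcal E(o')$.

Let $\Phi$ be the vector that defines $\approx^K_{o'}$ on the union. Each non-top node has the same value of $\Phi$ as its copy, by the computation for type 1 in Lemma A.5. The top nodes have values $\Phi_0,\Phi_0$ in $W_0$, and $\Phi_0\pm\Phi_{c^*}$ in $W_1$, where $\Phi_{c^*}\neq0$. So the value $\Phi_0$ occurs two more times in $W_0$ than in $W_1$, and $\approx^K_{o'}$ separates them.

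Each multigraph has at most $K|P|2^{\lambda|P|}+2$ nodes. Lemma A.2 with $L=4M$ turns them into the required graphs.

The last assertion follows because $\approx_{o'}$ is the limit of the relations $\approx^K_{o'}$. Computing $R_\infty$ takes at most $|Q||P|+1$ rounds, each consisting of polynomially many intersections and inclusion tests for subspaces of $\mathbb Q^2$. ∎

### A.3 The size of separating graphs

The following statement makes Theorem 4.2 precise.

**Theorem A.7.** *Let $\mathcal A,\mathcal B$ be standard sum wirings with at most $N$ channels each. If $\mathcal B$ distinguishes some pair of graphs that $\mathcal A$ does not, then there is such a pair with $O(N^38^N)$ nodes. Conversely, for every power of two $m\ge2$ there are standard sum wirings with at most $3m$ channels for which such pairs exist, and each has at least $2^m$ nodes in total.*

*Proof.* The upper bound is Theorem A.3 with $\lambda=3$, $H=1$ and $K\le N^2+1$.

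For the lower bound, let $m=2^h$ and let $\Omega$ be the set of words of length $h$ over $\{\mathrm{out},\mathrm{in}\}$. Both wirings have a channel for every word of length at most $h$. The empty word has no reads, and the word $d\omega$ reads $\omega$ in direction $d$. The remaining channels are as follows.

- In $\mathcal A$, for each $\omega\in\Omega$, a channel $y_\omega$ has skips to all words in $\Omega\setminus\{\omega\}$. The output reads each $y_\omega$ over out-edges.
- In $\mathcal B$, a channel $y$ has skips to all words in $\Omega$. The output reads $y$ over out-edges.

*The comparison fails.* We claim that if $q\ne o$, $\omega$ is a word and $(q,\omega)\in R_\infty$, then $\omega$ is a subsequence of a word reachable from $q$. This is clear for the empty word. For $\omega=d\omega'$, the test requires a read in $\mathcal E(q)$ of direction $d$ whose source $s$ satisfies $(s,\omega')\in R_\infty$. The owner of that read is the word $ds$. By induction $\omega'$ is a subsequence of $s$, which proves the claim.

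It follows that $(y_\omega,\omega)\notin R_\infty$ for $\omega\in\Omega$. As $\mathcal E(\omega)\subseteq\mathcal E(y)$, also $(y_\omega,y)\notin R_\infty$. By (U), no source of a read of $\mathcal A$ is related to $y$. Hence $(o,o')\notin R_\infty$.

*Separating pairs are large.* The disjoint union of such a pair contains nodes with $u\approx_ov$ and $u\not\approx_{o'}v$. Label each node by its tuple of $\approx_\omega$-classes, for $\omega\in\Omega$. The classes of $\approx_y$ correspond to full labels, and those of $\approx_{y_\omega}$ to labels with coordinate $\omega$ deleted.

Let $\mu$ be the difference between the label histograms of the out-neighbours of $u$ and of $v$. The two nodes agree in every word channel, so $u\not\approx_{o'}v$ forces $\mu\ne0$. Since $u\approx_ov$, summing $\mu$ over any one coordinate gives zero.

A non-zero function of $m$ coordinates with this property has at least $2^m$ points in its support. Indeed, at least two of its slices along the last coordinate are non-zero, and each slice has the same property in $m-1$ coordinates. Every point of the support is the label of some node. ∎

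### A.4 Comparison with D-WL

We now state Theorem 4.3 in full. A set of reads is *complete* if its blind spaces intersect in $\{0\}$.

**Theorem A.8.** *Let $\mathcal A$ be any wiring, and let $\rho=\rho(\mathcal A)$.*

*(a) $\mathcal A$ distinguishes all pairs of graphs distinguished by $K$ rounds of D-WL if and only if $K\le\rho$. The same holds for pairs of nodes.*

*(b) $\mathcal A$ is as expressive as D-WL if and only if it has a strongly connected component $\mathcal C$ of channels with two properties: the sum and mean reads with owner and source in $\mathcal C$ are complete, and the sum reads in $\mathcal E(q)$, for $q\in\mathcal C$, are complete.*

*(c) Let $\rho<\infty$. Then $\mathcal A$ matches D-WL on graphs with at most $\rho/2$ nodes. If $\mathcal A$ is standard, it fails on two graphs with $28(8\rho+3)$ nodes each.*

*(d) If $\mathcal A$ is acyclic, has rational coefficients and satisfies $\rho\ge K$, then it has at least $2K$ reads other than skips.*

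*Proof.* (a) This is Theorem A.3 with $\mathcal B=\mathcal D$.

(b) By (a), we must characterise $\rho=\infty$. Given $\mathcal C$, the second property gives $\mathcal C\subseteq Z_1$. The first then gives $\mathcal C\subseteq Z_k$ for all $k$, by induction. By (U), $o\in Z_k$ for all $k$.

Conversely, let $o\in Z_\infty=\bigcap_kZ_k$. By (U), the set $Z_\infty$ is a union of strongly connected components. Choose one, $\mathcal C$, from which no other is reachable, and take $q\in\mathcal C$. The sum and mean reads in $\mathcal E(q)$ with source in $Z_\infty$ are complete. Their sources lie in $\mathcal C$, and therefore so do their owners. The second property says that $q\in Z_1$.

(c) The union of two graphs with at most $\rho/2$ nodes each has at most $\rho$ nodes. D-WL stabilises on it within $\rho$ rounds, so (a) applies. For the failure, use the construction of Section A.2 with $K=\rho+1$. It has one node on level $0$, eight on each of $\rho$ further levels, and two at the top. The lift has $L=28$.

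(d) For $1\le k\le K$, choose $q\in Z_k$ from which no other member of $Z_k$ is reachable. By acyclicity, no read in $\mathcal E(q)$ has its source in $Z_k$. A read with rational coefficients has a non-zero blind space, so at least two non-skip reads have their source in $Z_{k-1}\setminus Z_k$. These $K$ sets of channels are disjoint. ∎

### A.5 The cost of finite directional depth

It remains to prove Theorem 4.4, in the following form.

**Theorem A.9.** *Let $\rho(\mathcal A)<\infty$. For all large $n$ there is a family of $2^{n^2-O(n^{3/2}\log n)}$ graphs on $n$ nodes such that D-WL distinguishes every two and $\mathcal A$ distinguishes none. Each member has $n-O(\sqrt n)$ nodes that receive pairwise distinct D-WL colours, but a common state in every model of $\mathcal A$.*

*Proof.* We attach an arbitrary regular graph to the top of the construction of Section A.2.

*Many regular graphs.* Choose an odd $r$ and an even $p$ in $[\sqrt n-3,\sqrt n-1]$, and let $Y$ be a set of $N=rp$ nodes. By the pigeonhole principle, there is a set $\mathcal K$ of at least $2^{p^2}(p+1)^{-2p}$ binary $p\times p$ matrices that share their vector of row sums and their vector of column sums.

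Build an adjacency matrix on $Y$ from $r\times r$ blocks. Diagonal blocks are zero. Block $(i,j)$ is any member of $\mathcal K$ if $(j-i)\bmod r\in\{1,\dots,(r-1)/2\}$. Every other block is the entrywise complement of any member of $\mathcal K$. In each resulting graph $\Gamma$, all in- and out-degrees equal $p(r-1)/2$. The number of these graphs is
$$|\mathcal K|^{r(r-1)}=2^{n^2-O(n^{3/2}\log n)}.$$

*The family.* Carry out the construction with $\mathcal B=\mathcal D$ and $K=\rho+2$, and let $G$ be the lift of $W_1$. Let $T_+$ and $T_-$ be the fibres of the top nodes, each of size $L$. The graph $G$ does not depend on $n$. Put $m=\lceil\log_2n\rceil$, and form $G_\Gamma$ from $G\sqcup\Gamma$ in three steps.

1. Add a directed cycle of length $2m$. Its first $m$ nodes send edges to all of $T_+$, and its last $m$ nodes send edges to all of $T_-$.
2. Fix distinct $m$-element subsets $S_y$ of the cycle, for $y\in Y$, that form a collection closed under complements. This is possible because $N$ is even and $N\le\binom{2m}m$. Each $y$ sends edges to all of $S_y$.
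3. Pad with isolated nodes to reach $n$ nodes. For large $n$ there is room, since $n-N\ge2\sqrt n-1$.

*The wiring distinguishes no two members.* On $G_\Gamma\sqcup G_{\Gamma'}$, pull the relations of Lemma A.5 back to both copies of $G$. For every channel add three classes: all cycle nodes, both copies of $Y$, and all padding nodes.

This family is stable. Each top node gains $m$ in-neighbours in the cycle class. Since $K\ge2$, the raw views of sum and mean reads at top nodes agreed before this addition, as did the views of max reads, so they still agree. The other nodes of $G$ gain no edges. Each cycle node has $L$ out-neighbours in the top class, one in- and one out-neighbour on the cycle, and $N/2$ in-neighbours in $Y$. Each node of $Y$ has $m$ out-neighbours on the cycle and the same degrees within $Y$.

By Lemma A.1, the two graphs are not distinguished, and all nodes of $Y$ share a state.

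*D-WL distinguishes every two members.* Consider its final partition on $G_\Gamma\sqcup G_{\Gamma'}$. For large $n$, the nodes of $Y$ are exactly those of out-degree at least $N/4$. Among the remaining nodes, those on the cycles are exactly those of in-degree at least $N/4$. So the partition does not mix these two sets with each other or with the rest.

Its restriction to the two copies of $G$ is therefore stable for $\mathcal D$ on $G\sqcup G$. By Lemmas A.1, A.2 and A.6, no node of either copy of $T_+$ shares a colour with a node of either copy of $T_-$.

Hence two cycle nodes of equal colour lie in the same half of their cycles. Their successors also have equal colours, and so on around the cycle, so the two nodes have the same position. Two nodes of $Y$ of equal colour then have the same set $S_y$, and thus are copies of the same $y$.

If D-WL does not distinguish the two graphs, each $y$ must share its colour with its copy. Stability then gives $y$ the same out-neighbours in $\Gamma$ and in $\Gamma'$. Thus $\Gamma=\Gamma'$. ∎
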